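# Plateau at Standard Initialization: A "Noisy" View of Linear Interpolation for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line from the initialization of a deep network to its trained weights, the loss and error often stay at chance level until almost the end. Existing theory derives this plateau from a small initialization and an assumed gap between the output biases, and leaves standard initialization open. We show that isotropic noise in training creates the plateau at standard initialization. For wide ReLU networks of depth $L$, noisy SGD gives chance-level expected error on all but a vanishing fraction of the line once the noise has moved the weights by a relative amount $\widetilde\Omega(L^{-3/2})$. This holds for every balanced dataset and every training loss. The exponent is sharp: below it, the same optimizer fits the data with no plateau. With weight decay and biases, we also prove a plateau beyond the kernel regime. Finally, we compute the entire loss curve at equilibrium in the wide and deep limit. It is monotone and does not depend on the dataset.

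## 1 Introduction

A simple way to probe a loss landscape is to evaluate the network along the segment from its initial to its final weights. Goodfellow et al. (2015) saw a decreasing, nearly convex curve and took it as evidence that optimization is easy. For deeper networks, Frankle (2020) found that the error stays at chance level for most of the segment. For ResNet-50 it stays there essentially to the end.

Wang et al. (2023) explained such plateaus by a mismatch of degrees. Near a zero initialization, the signal at interpolation point $\alpha$ scales as $\alpha^L$ and the output bias as $\alpha$, so the largest bias decides every prediction. Their theorem assumes a gap between the trained biases, and it needs initial layers of spectral norm below $1/L^2$. A standard He-initialized layer has spectral norm about $2\sqrt2$. They observed plateaus at standard initialization too, and left the explanation open.

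Some further ingredient is needed, since wide networks trained by noiseless gradient descent have no plateau (Lucas et al., 2021). In this paper we show that a vanishing amount of noise suffices, and we determine how much.

### 1.1 Our results

We study SGD with added isotropic Gaussian noise, which includes Langevin dynamics and differentially private SGD. The first part (Section 3) proves the plateau.

**Claim 1 (informal).** *Suppose the noise moves the weights of a wide depth-$L$ ReLU network by a relative amount $\sigma$. If $\alpha$ is at distance $\widetilde\Omega(1/(\sigma L^{3/2}))$ from both $0$ and $1$, then the distribution of the interpolated network's output is almost the same for all inputs.*

Theorem 1 makes this precise. It needs no biases, no weight decay and no description of the training trajectory.

For intuition, fix a checkpoint in the middle of training, and resample the past and the future $m$ times each. This gives $m^2$ interpolated networks, which depth makes nearly independent in the absence of data. Making many of them informative would cost order $m^2$ nats, but the training runs supply only order $m$.

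**Claim 2 (informal).** *With weight decay and biases, the plateau persists even when training may change every layer by a constant in spectral norm. No bias gap has to be assumed.*

This is Theorem 2. The second part (Section 4) shows that the exponent $3/2$ is correct and identifies the curve.

**Claim 3 (informal).** *If $\sigma\ll L^{-3/2}$, noisy gradient descent fits the data without a plateau. At equilibrium, the loss curve converges to one explicit decreasing function, whose final drop has width of order $L^{-3/2}$.*

These are Theorems 3 and 4.

### 1.2 Related works

**Monotonic linear interpolation.** Lucas et al. (2021) proved monotonicity when the path is nearly straight in function space. Vlaar & Frankle (2022) found empirically that the shape of the curve does not predict test accuracy, and that more weight decay produces a plateau. The closest theoretical work is Wang et al. (2023), discussed above.

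**Mode connectivity.** Frankle et al. (2020) interpolated between two runs that share a checkpoint. Frankle (2020) observed barriers between intermediate and final iterates. Theorem 1 applies to both kinds of pairs. In the other direction, Kuditipudi et al. (2019) derived connectivity from noise stability.

**Random networks and noisy training.** Our kernel recursion is standard (Cho & Saul, 2009; Daniely et al., 2016). Versions with noise appear in Schoenholz et al. (2017) and Li & Saad (2018), and its noiseless asymptotics in Hayou et al. (2019). These works concern untrained networks. Avidan et al. (2023) derived a two-time kernel for Langevin training at infinite width.

Comparing noisy SGD with a data-free process in relative entropy is a known technique (Pensia et al., 2018; Abbe & Sandon, 2020). Our $m\times m$ array is inspired by discrepancy bounds in communication complexity (Babai et al., 1992).

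## 2 Preliminaries

**Network:** Let $\phi(z)=\max(z,0)$. Inputs are unit vectors in $\mathbb R^d$ with $d\ge3$. The network has depth $L\ge2$, width $n$ and $k$ outputs:
$$h_0=x,\qquad h_l=\sqrt{2/n}\,\phi(W_lh_{l-1})\quad(1\le l<L),\qquad f(\theta,x)=W_Lh_{L-1}.$$
The entries of $\theta=(W_1,\dots,W_L)$ are initialized independently from $\mathcal N(0,1)$. This is the initialization of He et al. (2015), written in NTK coordinates.

**Noisy SGD:** For $0\le t<T$, the update is
$$\theta^{(t+1)}=(1-\lambda_t)\theta^{(t)}-g_t(\theta^{(t)},\omega_t)+\sigma_t\xi_t. \tag{1}$$
Here $\lambda_t\in[0,1)$ and $\sigma_t>0$ are deterministic. The noises $\xi_t\sim\mathcal N(0,I)$ and the seeds $\omega_t$ are independent of each other and of $\theta^{(0)}$. The map $g_t$ is arbitrary. Typically it is a step size times a minibatch gradient. The *budget* of the run is
$$\sum_{t<T}\frac{\mathbb E\|g_t\|^2}{2\sigma_t^2}.$$
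If the updates are clipped to norm $G$, the budget is at most $TG^2/(2\min_t\sigma_t^2)$, whatever the width. The *free process* is (1) with $g_t=0$.

**Linear interpolation:** For a pair $(\theta,\theta')$, by default $(\theta^{(0)},\theta^{(T)})$, let $\theta^{[\alpha]}=(1-\alpha)\theta+\alpha\theta'$ and $f^{[\alpha]}=f(\theta^{[\alpha]},\cdot)$. Expectations are over initialization and training. A dataset is *balanced* if its classes have equal size.

**Notations:** We write KL for relative entropy, TV for total variation distance, and $C,c_0$ for positive absolute constants. The notation $\widetilde\Omega$ hides logarithmic factors. We use the standard inequality
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+1}{\log(1/Q(E))}. \tag{2}$$

## 3 Plateau for loss and error interpolations

We need only the following property of the two endpoints.

**Definition 1 (Split pair).** A random pair $(\theta,\theta')$ is *$(\sigma,B)$-split* if there are a random parameter vector $S$ and a reference law $Q$ for $(S,\theta,\theta')$ such that:

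1. $\theta$ and $\theta'$ are conditionally independent given $S$, under both the true law $P$ and $Q$;
2. under $Q$, the coordinate triples $(S_i,\theta_i,\theta'_i)$ are i.i.d. centered Gaussian, and $\mathrm{Var}(\theta_i|S_i)$ and $\mathrm{Var}(\theta'_i|S_i)$ are both at least $\sigma^2\max(\mathrm{Var}\,\theta_i,\mathrm{Var}\,\theta_i')>0$;
3. $\mathrm{KL}(P\|Q)\le B$.

**Lemma 1.** *If the budget is at most $B$, the trajectory of (1) has relative entropy at most $B$ with respect to the free process. Hence for $s<u<t$, the pair $(\theta^{(s)},\theta^{(t)})$ is $(\sigma,B)$-split, with $S=\theta^{(u)}$ and with $\sigma$ computed from the free process.*

*Proof.* Given $\theta^{(t)}$ and $\omega_t$, the two transitions are Gaussians at relative entropy $\|g_t\|^2/(2\sigma_t^2)$. Apply the chain rule and data processing. Both processes are Markov, which gives conditional independence. ∎

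For example, suppose there is no weight decay, $\sum_t\sigma_t^2\le1$, and half of this sum comes before time $u$. Then $(\theta^{(0)},\theta^{(T)})$ is split with $\sigma^2=\frac16\sum_t\sigma_t^2$.

Two independent continuations of one checkpoint are split in the same way. So are a trained network and an unrelated initialization, with $S=0$.

**Theorem 1.** *Let $(\theta,\theta')$ be $(\sigma,B)$-split with $B\ge1$, and let $\epsilon\in(0,1/2)$. Suppose $n\ge CkL^7B^6\epsilon^{-18}$ and*
$$\min(\alpha,1-\alpha)\ \ge\ \frac{C\log^{3/2}(kBL/\epsilon)}{\sigma L^{3/2}}.$$
*Then for all unit inputs $x,x'$, the laws of $f^{[\alpha]}(x)$ and $f^{[\alpha]}(x')$ are within $\epsilon$ in total variation. Consequently, on every balanced $k$-class dataset:*

1. *the expected error is within $\epsilon$ of $1-1/k$;*
2. *the expected cross-entropy loss is at least $(1-k\epsilon)\log k$.*

The proof is in Appendix B.1. The dataset may be the training set or a test set. We have not optimized the exponents in the width.

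The budget enters the length of the plateau only through a logarithm. For $B=\mathrm{poly}(L)$, a relative displacement $\sigma\gg(\log L/L)^{3/2}$ already puts almost the whole segment at chance level. If both endpoints classify well, the theorem gives a barrier that rises all the way to chance.

### 3.1 Plateau beyond the kernel regime

Theorem 1 requires $B$ to be much smaller than $n$. A rank-one change of constant spectral norm in a layer $\sqrt{2/n}\,W_l$ has squared length of order $n$. So feature learning in every layer corresponds to budgets of order $nL$. A second mechanism reaches this range.

In this subsection the network has an output bias, and optionally biases inside each $\phi$. They start at zero and are updated by (1).

**Theorem 2.** *Suppose the budget is at most $B$, where $B\ge1$, and the weights of the free process have variance at most $1$ at time $T$. Let $\epsilon\in(0,1/2)$ and $\mu=\alpha(1-\alpha)\big(1-\prod_t(1-\lambda_t)\big)$. Suppose*
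$$\mu L\ge C\log\frac{knL}{\epsilon\sigma_{T-1}}\qquad\text{and}\qquad B\le \frac{\epsilon\mu^2\,nL}{C}.$$
*Then for any two unit inputs, with probability at least $1-\epsilon$, the network $f^{[\alpha]}$ gives them the same label and logits within distance $\epsilon/2$. On every balanced dataset, the expected error is within $\epsilon$ of $1-1/k$, and the expected loss is at least $(1-k\epsilon)(\log k-\epsilon)$.*

Intuitively, the average of two partly decorrelated He-scale networks has smaller variance than either. The interior of the segment therefore behaves like a small initialization, and undoing this would cost order $nL$ nats. The noise itself supplies the bias gap that Wang et al. (2023) assume. The proof is in Appendix B.2.

## 4 The noise threshold and the shape of the curve

We return to networks without biases and take $k=1$. Fix $N$ distinct unit inputs and labels $y\in\{\pm1\}^N$ with $\sum_iy_i=0$. Let $F(\theta)\in\mathbb R^N$ be the vector of outputs. The loss is $\frac1N\|F(\theta)-y\|^2$, so chance level is $1$. We let $n\to\infty$ first and then $L\to\infty$.

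**Theorem 3.** *In (1), let $g_t$ be the gradient of $\|F-y\|^2/(2NL)$ clipped to norm $L^{-1/2}$, and let $(1-\lambda_t)^2=1-\sigma_t^2$. Fix $\epsilon>0$, $T_0\ge0$, and $T$ sufficiently large in terms of $N,\epsilon,T_0$. If $\sum_{T_0\le t<T}\sigma_t^2=o(L^{-3})$, then for every $\alpha\in[0,1]$,*
$$\limsup_{L\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\big\|F\big((1-\alpha)\theta^{(T_0)}+\alpha\theta^{(T)}\big)-(1-\alpha)F(\theta^{(T_0)})-\alpha y\big\|>\epsilon\Big)\le\epsilon .$$

The proof is in Appendix C.1. Taking $\alpha=1$ shows that the run fits the data, whatever the noise before time $T_0$. Now compare two schedules.

- **Below the threshold.** Take $T_0=0$, so the total noise is $o(L^{-3/2})$. The loss curve is approximately $(1-\alpha)^2$ times the initial loss, with no plateau.
- **Above the threshold.** Fix any $T_0\ge2$. Use $\sigma_t=\sigma\gg(\log L/L)^{3/2}$ before $T_0$, and $\sigma_t=L^{-2}$ afterwards. Then $(\theta^{(0)},\theta^{(T)})$ is $(\sigma,TL^3)$-split, and Theorem 1 gives a plateau of length $1-o(1)$.

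So the threshold is $L^{-3/2}$ up to logarithms. Both runs fit the same data with the same network, in a number of steps independent of width and depth. The plateau here carries no information about the difficulty of optimization.

### 4.1 Plateau and monotonicity at equilibrium

Continuous-time noisy gradient descent with weight decay has the stationary law
$$\pi(d\theta)\propto\exp\Big(-\tfrac12\|\theta\|^2-\tfrac1{2\nu}\|F(\theta)-y\|^2\Big)d\theta .$$
We take $\nu=L^{-3}$ and interpolate from $\theta^{(0)}$ to an independent $\theta^*\sim\pi$. For $s,a\ge0$, let $w_{s,a}$ solve
$$w'=s^2-2w^{3/2},\qquad w(0)=a.$$
Define $w_{s,\infty}=\lim_{a\to\infty}w_{s,a}$ and $q(s)=w_{s,\infty}(1)-w_{s,0}(1)$.

**Theorem 4.** *The expected loss at $\theta^{[\alpha]}$ has a limit $\gamma_L(\alpha)$ as $n\to\infty$. As $L\to\infty$, uniformly in $\alpha\in[0,1]$,*
$$\gamma_L(\alpha)=e^{-2\alpha L}+\Big(1-q\Big(\frac{(1-\alpha)L^{3/2}}{3\pi}\Big)\Big)^2+o(1).$$
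*The function $q$ decreases strictly from $q(0)=1$ to $0$, so the sum of the two main terms is strictly decreasing in $\alpha$. For large $L$ and $n$, the pair $(\theta^{(0)},\theta^*)$ is $(1,O(NL^2))$-split.*

The curve has three stages. The random initial output fades over a length $1/L$. The loss then stays at chance. Finally it drops to zero over a length of order $L^{-3/2}$, which shows that the plateau length in Theorem 1 is optimal up to logarithms. The proof is in Appendix C.2.

## 5 Conclusion

Depth and a small amount of isotropic noise produce a plateau at standard initialization on every balanced dataset. The critical noise level and the width of the final drop both scale as $L^{-3/2}$.

Our results concern injected noise. Minibatch noise may be present as well, but we do not show that it suffices alone. It is also open whether Theorem 1 has an analogue for budgets of order $n$ or more, and what the exponent is for residual or normalized networks.

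## A Random networks with correlated weights

Let $\kappa(p)=2\,\mathbb E[\phi(U)\phi(V)]$ for standard Gaussians $U,V$ with correlation $p$. Then $\kappa(1)=1$ and $\kappa'(p)=1-\arccos(p)/\pi$. On $[-1,1]$, $\kappa$ is a power series with nonnegative coefficients (Cho & Saul, 2009; Daniely et al., 2016).

For $\rho\in[0,1]$ and $c\in[-1,1]$, define
$$p_1=\rho c,\qquad p_{l+1}=\rho\,\kappa(p_l),\qquad K_\rho(c)=p_L .$$
Thus $K_\rho(c)$ is a power series in $(\rho,c)$ with nonnegative coefficients, and it is convex and nondecreasing in $c$. With $\delta=1-\rho$ and $e_l=1-p_l$,
$$e_{l+1}=\delta+(1-\delta)\Big(e_l-\frac1\pi\int_0^{e_l}\arccos(1-t)\,dt\Big). \tag{3}$$
We have $\arccos(1-t)=2\arcsin\sqrt{t/2}$. This is at least $\sqrt{2t}$, equals $\sqrt{2t}(1+O(t))$, and is at most $\pi\sqrt t/2$ for $t\le1$. So for $e_l\in[0,1]$,
$$e_l+\delta-\delta e_l-e_l^{3/2}/3\ \le\ e_{l+1}\ \le\ e_l+\delta. \tag{4}$$

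**Lemma 2 (Kernel bounds).**

1. $K_\rho(1)-K_\rho(0)\le2\exp(-\delta^{1/3}L/5)$.
2. $1-K_1(0)\ge L^{-2}$.
3. $1-K_\rho(1)\le L\delta$. *If $\delta=o(L^{-3})$, then* $1-K_\rho(1)=(1-o(1))L\delta$.

*Proof.* (1) Assume $\delta>0$ and take $c=1$. Then $e_1=\delta$. The sequence $e_l$ is nondecreasing, because $p_2\le p_1$ and the recursion is monotone. While $e_l\le\delta^{2/3}/4$, inequality (4) gives $e_{l+1}\ge e_l+\delta/2$. Hence $e_l\ge\delta^{2/3}/4$ for all $l\ge\delta^{-1/3}/2$. For these $l$,
$$\kappa'(p_l)\le1-\sqrt{2e_l}/\pi\le1-\delta^{1/3}/5.$$
By convexity, step $l$ multiplies the gap between the sequences for $c=1$ and $c=0$ by at most $\kappa'(p_l)\le1$. The final gap is therefore at most $\exp\big(-\frac{\delta^{1/3}}5(L-1-\frac12\delta^{-1/3})\big)$, which implies the claim.

(2) Here $\delta=0$ and $e_1=1$. By (4), $e_{l+1}^{-1/2}\le e_l^{-1/2}+1/3$. So $e_L^{-1/2}\le L$.

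(3) By (4), $e_l\le l\delta$. Each increment is then at least $\delta-L\delta^2-(L\delta)^{3/2}$, which is $(1-o(1))\delta$ when $\delta=o(L^{-3})$. ∎

Call two standard Gaussian parameter vectors *$\rho$-correlated* if their coordinate pairs are i.i.d. Gaussian with correlation $\rho$.

**Lemma 3 (Concentration).** *Let $h,h'$ be the last hidden layers of two $\rho$-correlated networks on unit inputs $x,x'$. For $\eta\in(0,1)$,*
$$\mathbb P\big(|\rho\langle h,h'\rangle-K_\rho(\langle x,x'\rangle)|>\eta\big)\le6L\exp(-c_0n\eta^2/L^2).$$

*Proof.* Let $\hat c_l$ be the cosine between $h_l$ and $h'_l$. Condition on the earlier layers. The quantities
$$\frac{\|h_l\|^2}{\|h_{l-1}\|^2},\qquad\frac{\|h'_l\|^2}{\|h'_{l-1}\|^2},\qquad\frac{\langle h_l,h'_l\rangle}{\|h_{l-1}\|\|h'_{l-1}\|}$$
are averages of $n$ i.i.d. subexponential variables, with means $1$, $1$ and $\kappa(\rho\hat c_{l-1})$.

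Put $t=\eta/(4L)$. By Bernstein's inequality, outside the stated probability all of them are within $t$ of their means in every layer. Then $|\hat c_l-\kappa(\rho\hat c_{l-1})|\le2t$. Since $\kappa$ is 1-Lipschitz, the final cosine is within $2tL$ of its deterministic value. Also $\|h\|\|h'\|$ is within $2tL$ of $1$. ∎

The same conditioning gives $\mathbb E\|h\|^2=1$ and $\mathbb E\|h\|^4=(1+5/n)^{L-1}$. So the outputs have fourth moments bounded uniformly in $n$.

**Lemma 4 (Scaling limit).** *Let $\beta=9\pi^2/(2L^2)$ and $\delta=(s^2+o(1))\beta/L$. Then for every fixed $c<1$,*
$$\frac{1-K_\rho(1)}\beta\to w_{s,0}(1),\qquad\frac{1-K_\rho(c)}\beta\to w_{s,\infty}(1).$$
*The function $q$ is continuous and strictly decreasing, with $q(0)=1$ and $q(s)\to0$ as $s\to\infty$.*

*Proof.* The function $t^{-2}+s^2t$ is a supersolution of the differential equation. So $w_{s,\infty}$ is a finite solution on $(0,1]$. For $s=0$ we have $w_{0,0}=0$ and $w_{0,\infty}=t^{-2}$.

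Put $u_l=e_l/\beta$. By (3), uniformly for bounded $u_l$,
$$u_{l+1}=u_l+\frac{s^2-2u_l^{3/2}+o(1)}L.$$
This is an Euler scheme for a locally Lipschitz equation. From bounded starting values it stays bounded by (4), and hence converges. For $c=1$ we have $u_1\to0$, which gives the first limit.

For $c<1$ we have $u_1\to\infty$. By monotonicity, $\liminf u_L\ge w_{s,a}(1)$ for every $a$.

For the upper bound, first take $\delta=0$. Then (3) gives $e_{l+1}\le e_l-c_0e_l^{3/2}$, so $e_l\le C/l^2$. Restoring $\delta$ changes $e_l$ by at most $l\delta$. Thus $u_{\lfloor tL\rfloor}$ is bounded for each fixed $t>0$, and $\limsup u_L\le w_{s,\infty}(1-t)$. Let $t\to0$.

Finally, differentiating the solution with respect to its initial value gives
$$q(s)=\int_0^\infty\exp\Big(-3\int_0^1\sqrt{w_{s,a}(t)}\,dt\Big)da .$$
For $t>0$, the value $w_{s,a}(t)$ increases continuously and strictly to infinity with $s$. The remaining claims follow by dominated convergence, with the integrand at $s=0$ as the majorant. ∎

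## B Proof for plateau

### B.1 Proof of Theorem 1

Since $d\ge3$, some unit vector is orthogonal to both inputs. By the triangle inequality, it suffices to prove the bound $\epsilon/2$ when $x\perp x'$. Set
$$m=\lceil1024B/\epsilon^3\rceil,\qquad \eta=\frac1{8m^2L^2\sqrt k},\qquad\tau=\sigma\min(\alpha,1-\alpha).$$
The assumption on $\alpha$ gives $2\exp(-\tau^{2/3}L/5)\le\eta$.

**Replicas.** Given $S$, draw $m$ copies $\theta^i$ of $\theta$ and $m$ copies $\theta'^j$ of $\theta'$, all conditionally independent. Let $P_m$ and $Q_m$ be the joint laws obtained in this way from $P$ and $Q$. By conditional independence,
$$\mathrm{KL}(P_m\|Q_m)=\mathrm{KL}(P_S\|Q_S)+m\,\mathbb E\,\mathrm{KL}(P_{\theta|S}\|Q_{\theta|S})+m\,\mathbb E\,\mathrm{KL}(P_{\theta'|S}\|Q_{\theta'|S})\le mB. \tag{5}$$

For $a=(i,j)$, let $\theta^a=(1-\alpha)\theta^i+\alpha\theta'^j$. Under $P_m$, each of these $m^2$ vectors has the law of $\theta^{[\alpha]}$.

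Under $Q_m$, their coordinates have a common variance $v$, which is at most the larger endpoint variance. Dividing the parameters by $\sqrt v$ multiplies all outputs by one constant, which preserves total variation. So we may assume that each $\theta^a$ is standard Gaussian under $Q_m$.

If $a\ne b$, then $\theta^a$ and $\theta^b$ use different copies of at least one endpoint. They are therefore $\rho_{ab}$-correlated with $0\le\rho_{ab}\le1-\tau^2$.

**The outputs under $Q_m$.** Write $X_a=f(\theta^a,x)$ and $X'_a=f(\theta^a,x')$. Condition on the hidden layers of all the replicas. The $k$ output coordinates of $(X_a,X'_a)_a$ are then independent centered Gaussian vectors in $\mathbb R^{2m^2}$. They share a covariance $\widehat\Sigma$, whose entries have the form $\rho_{ab}\langle h,h'\rangle$.

Let $\mathcal G$ be the event that every entry is within $\eta$ of its value in Lemma 3. By the assumption on $n$,
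$$Q_m(\mathcal G^c)\le24m^4L\,e^{-c_0n\eta^2/L^2}\le\tfrac12e^{-m^2}.$$

**An ideal array.** Define $\Gamma_{ab}=K_{\rho_{ab}}(0)$, with $\rho_{aa}=1$. Since $K_\rho(0)$ has nonnegative coefficients in $\rho$, the Schur product theorem gives $\Gamma\succeq0$. Let
$$\Sigma=\Gamma\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+(1-K_1(0))\,I .$$
By Lemma 2(2), $\Sigma\succeq L^{-2}I$. An array with covariance $\Sigma$ in each output coordinate can be written as
$$X_a=U_a+E_a,\qquad X'_a=U_a+E'_a,$$
where all the $E_a$ and $E'_a$ are i.i.d. and independent of $U$.

Fix a Borel set $A\subseteq\mathbb R^k$ and let
$$Y=\frac1{m^2}\sum_a\big(\mathbf 1_A(X_a)-\mathbf 1_A(X_a')\big).$$
In the ideal array, given $U$, the summands are independent, centered and bounded by $1$. By Hoeffding's inequality, the event $Y\ge\epsilon/4$ has ideal probability at most $e^{-m^2\epsilon^2/32}$.

**Comparison.** On $\mathcal G$, Lemma 2(1) shows that every entry of $\widehat\Sigma-\Sigma$ is at most $2\eta$ in absolute value. Hence $R=\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}$ satisfies
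$$\|R\|_F\le4m^2\eta L^2=\frac1{2\sqrt k}.$$
The likelihood ratio of the conditional array to the ideal array has second moment
$$\det(I-R^2)^{-k/2}\le e^{k\|R\|_F^2}\le2.$$
By Cauchy–Schwarz,
$$Q_m(Y\ge\epsilon/4)\le\sqrt2\,e^{-m^2\epsilon^2/64}+\tfrac12e^{-m^2}\le2e^{-m^2\epsilon^2/64}.$$

**Return to the trained networks.** By (2), (5) and the choice of $m$,
$$P_m(Y\ge\epsilon/4)\le\frac{mB+1}{m^2\epsilon^2/64-1}\le\frac{256B}{m\epsilon^2}\le\frac\epsilon4 .$$
Since $Y\le1$,
$$P(f^{[\alpha]}(x)\in A)-P(f^{[\alpha]}(x')\in A)=\mathbb E_{P_m}Y\le\epsilon/2.$$
The set $A$ was arbitrary, so this proves the total variation bound.

**Error and loss.** Fix a reference input $x_0$. A sample with label $j$ is classified correctly with probability within $\epsilon$ of the probability that $x_0$ receives label $j$. Over a balanced dataset, the latter probabilities average to $1/k$.

For the loss, partition the dataset into groups with one sample per class. The $k$ output laws in a group can be coupled to agree with probability at least $1-k\epsilon$. For any fixed logits, the cross-entropy averaged over the $k$ labels is at least $\log k$. The loss is nonnegative on the remaining event, so the claim follows. ∎

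### B.2 Proof of Theorem 2

**The free process.** Under the law $Q$ of the free process, the weights of $\theta^{[\alpha]}$ are i.i.d. $\mathcal N(0,v)$, where
$$v\le(1-\alpha)^2+2\alpha(1-\alpha)\prod_t(1-\lambda_t)+\alpha^2=1-2\mu .$$
The biases are independent centered Gaussians.

Let $R_l=\|h_l(x)-h_l(x')\|^2$, and condition on the layers before $l$. The two preactivations $(z,z')$ of a neuron in layer $l$ have a symmetric law, and $z-z'\sim\mathcal N(0,vR_{l-1})$. Put $A_\pm=(\phi(\pm z)-\phi(\pm z'))^2$. Then $A_+$ and $A_-$ have the same law, and $A_++A_-\le(z-z')^2$. So for $t\ge0$,
$$\mathbb E e^{tA_+}\le\tfrac12\big(1+\mathbb Ee^{t(z-z')^2}\big).$$

If $R_{l-1}=0$ then $R_l=0$. Otherwise let $\zeta=R_l/(vR_{l-1})$. For $0<p\le n/8$,
$$\mathbb E\zeta^p\le e^{-p}\,\mathbb Ee^{p\zeta}\le e^{-p}\Big(\tfrac12+\tfrac12(1-4p/n)^{-1/2}\Big)^n\le e^{8p^2/n}.$$
Iterating from $R_0\le4$ gives $\mathbb ER_{L-1}^p\le4^p\exp\big((L-1)(-2\mu p+8p^2/n)\big)$. Markov's inequality with $p=\mu n/16$ yields
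$$Q\big(R_{L-1}\ge4e^{-\mu(L-1)}\big)\le e^{-\mu^2nL/64}.$$

The difference of the outputs is $\sqrt{vR_{L-1}}$ times a standard Gaussian vector in $\mathbb R^k$. That vector has norm above $\sqrt k+\sqrt{nL}$ with probability at most $e^{-nL/2}$. Therefore
$$\|f^{[\alpha]}(x)-f^{[\alpha]}(x')\|\le r:=5\sqrt{knL}\,e^{-\mu L/2} \tag{6}$$
fails with $Q$-probability at most $2e^{-\mu^2nL/64}$.

**The trained process.** By Lemma 1, inequality (2) and the assumption on $B$, the bound (6) fails with true probability at most $\epsilon/2$.

The last noise added to the output bias contributes $\mathcal N(0,\alpha^2\sigma_{T-1}^2I_k)$ to $f^{[\alpha]}(x)$, independently of everything else. So some two coordinates of $f^{[\alpha]}(x)$ lie within $2r$ of each other with probability at most $k^2r/(\alpha\sigma_{T-1})$.

We have $\alpha\ge\mu\ge1/L$ and $\sigma_{T-1}\le1$. The assumption on $\mu L$ therefore makes both this probability and $r$ at most $\epsilon/2$. Outside the two failure events, $x$ and $x'$ receive the same label.

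The error and loss bounds follow as in B.1, using that cross-entropy is 2-Lipschitz in the logits. ∎

## C Proof for the threshold and monotonicity

### C.1 Proof of Theorem 3

Let $Z$ be a standard Gaussian parameter vector, and let $J=\nabla F(Z)$ be the Jacobian.

**Lemma 5.**

1. *As $n\to\infty$, $JJ^\top$ converges in probability to a matrix $\Theta$. For large $L$, its eigenvalues lie in $[L/2,NL]$.*
2. *For fixed $L$ and $R$, $\sup_{\|D\|\le R}\|\nabla F(Z+D)-J\|\to0$ in probability as $n\to\infty$.*
3. *If $Z'$ is $(1-\delta)$-correlated with $Z$ and $\delta=o(L^{-3})$, then $F(Z')-F(Z)$ and $L^{-1/2}(\nabla F(Z')-J)$ tend to zero in mean square in the iterated limit.*

*Proof.* (1) By Theorem 3.1 of Arora et al. (2019), each entry converges in probability to $\sum_{l=1}^Lp_l\prod_{j=l}^{L-1}\kappa'(p_j)$, computed with $\rho=1$. The diagonal entries equal $L$.

For distinct inputs, Lemma 4 with $s=0$ gives $\kappa'(p_j)=1-(3+o(1))/j$. So the entry is $L\big(\int_0^1t^3dt+o(1)\big)$. This recovers the known limit $\Theta/L\to\frac34I+\frac14\mathbf 1\mathbf 1^\top$ (Huang et al., 2020), which gives the lower bound. The upper bound is the trace.

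(2) This is the usual stability of the tangent features (Allen-Zhu et al., 2019). We recall the argument. All bounds hold with high probability, uniformly in $D$.

Since $\|W_l\|=O(\sqrt n)$, induction shows that each preactivation vector $z_l$ moves by $O(1)$, and each $h_l$ by $O(n^{-1/2})$. The entries of $z_l$ are conditionally Gaussian with variance near $1$. So at most $O(tn+t^{-2})$ of them change sign, for each fixed $t>0$. Thus $o(n)$ signs change.

The backpropagated vector $\partial f/\partial z_l$ is the restriction to the active neurons of
$$u_l=\sqrt{2/n}\,W_{l+1}^\top\,\partial f/\partial z_{l+1}.$$
The last factor depends on $W_{l+1}$ only through $W_{l+1}h_l$. Conditioning on that product shows that $u_l$ is an $O(1)$ multiple of $h_l$ plus an $O(n^{-1/2})$ multiple of a standard Gaussian vector. Both terms have norm $o(1)$ on every set of $o(n)$ coordinates.

By backward induction, every $\partial f/\partial z_l$ moves by $o(1)$. So does the gradient $(\partial f/\partial z_l)h_{l-1}^\top$.

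(3) Assume $\delta>0$. Fix an input, and let $H_n(\rho)=\mathbb E[f(Z)f(Z')]$ at correlation $\rho$. By the Hermite expansion, $H_n$ is convex on $[0,1]$ and $H_n'(\rho)=\mathbb E\langle\nabla f(Z),\nabla f(Z')\rangle$. By Lemma 3 and the moment bound, $H_n(\rho)\to K_\rho(1)$.

Each layer preserves the expected squared norm of a tangent vector, by the sign symmetry of its rows. So each layer contributes $1$ to $\mathbb E\|\nabla f\|^2$, and the total is $L$. By convexity and Lemma 2(3),
$$\liminf_nH_n'(1-\delta)\ge\frac{K_{1-\delta}(1)-K_{1-2\delta}(1)}\delta=(1-o(1))L .$$
Hence $\mathbb E\|\nabla f(Z')-\nabla f(Z)\|^2=o(L)$ in the iterated limit. Also $\lim_n\mathbb E(f(Z')-f(Z))^2\le2L\delta$. ∎

**Linearization.** Write $\theta^{(t)}=Z_t+D_t$, where $Z_t$ is the free process with the same initialization and noise. Each $Z_t$ is standard Gaussian, and clipping gives $\|D_t\|\le t/\sqrt L$. Take $Z=Z_{T_0}$.

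Let $Z'$ be either $Z_t$ with $t\ge T_0$, or $(1-\alpha)Z+\alpha Z_T$. After rescaling by $1+o(L^{-3})$, the vector $Z'$ satisfies the hypothesis of Lemma 5(3). By homogeneity, this rescaling changes $F$ and $\nabla F$ by factors $1+o(1)$.

Apply Lemma 5(2) at $Z'$, and then Lemma 5(3). Uniformly in $\|D\|\le T/\sqrt L$, we get
$$F(Z'+D)=F(Z)+JD+o(1),\qquad\nabla F(Z'+D)=J+o(\sqrt L), \tag{7}$$
with errors in probability in the iterated limit.

**Convergence.** Let $r_t=F(\theta^{(t)})-y$. By (7) and $\mathbb E\|F(Z)\|^2=N$, with probability at least $1-\epsilon-o(1)$,
$$\|r_{T_0}\|\le\sqrt N(\epsilon^{-1/2}+1+T_0)+o(1).$$

For $t\ge T_0$, the clipped update is $g_t=\eta_t\nabla F(\theta^{(t)})^\top r_t$ for a scalar $\eta_t$. Since $\|\nabla F\|\le(1+o(1))\sqrt{NL}$ and $N\ge2$,
$$\frac{\min(1,1/\|r_t\|)}{NL}\le\eta_t\le\frac1{NL}.$$
By (7) and $\lambda_t=o(1)$, we have $r_{t+1}=(I-\eta_t\Theta)r_t+o(1)$. Lemma 5(1) then gives
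$$\|r_{t+1}\|\le\|r_t\|-\frac{\min(\|r_t\|,1)}{2N}+o(1).$$
So $\|r_T\|\le\epsilon/2+o(1)$ once $T$ is large in terms of $N,\epsilon,T_0$.

Finally, the first formula in (7) is affine in $D$. The output at the interpolated point is therefore $(1-\alpha)F(\theta^{(T_0)})+\alpha F(\theta^{(T)})+o(1)$, and the theorem follows. ∎

### C.2 Proof of Theorem 4

Put $v=\alpha^2+(1-\alpha)^2$ and $\rho=\alpha/\sqrt v$. Let $Z=\rho\theta^*+\sqrt{1-\rho^2}\,\theta^{(0)}$, so that $F(\theta^{[\alpha]})=v^{L/2}F(Z)$. Let $\mathbf K_\rho$ be the matrix with entries $K_\rho(\langle x_i,x_j\rangle)$, and let $\mathbf M=\mathbf K_1+\nu I$.

**Infinite width.** We reweight the prior, as in Hron et al. (2020). First let $\theta^*$ be standard Gaussian. By Lemma 3, $(F(\theta^*),F(Z))$ converges in law to a centered Gaussian pair $(U,U')$. Each has covariance $\mathbf K_1$, and their cross-covariance is $\mathbf K_\rho$.

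The law $\pi$ reweights the prior by a bounded continuous function of $F(\theta^*)$, and fourth moments are bounded. So the first two moments under $\pi$ converge to those of $(U,U')$ conditioned on $U+\sqrt\nu\,\xi=y$, where $\xi$ is an independent standard Gaussian vector. Therefore
$$\gamma_L(\alpha)=\frac1N\|\bar F-y\|^2+\frac1N\sum_iV_i,$$
where
$$\bar F=v^{L/2}\mathbf K_\rho\mathbf M^{-1}y,\qquad V_i=v^L\big(\mathbf K_1-\mathbf K_\rho\mathbf M^{-1}\mathbf K_\rho\big)_{ii}.$$

**The variance.** We show that $V_i=e^{-2\alpha L}+o(1)$ uniformly in $\alpha$.

Suppose $\alpha\le1/2$. The nonnegative power series gives $0\preceq\mathbf K_\rho\preceq\mathbf M$, so $0\preceq\mathbf K_\rho\mathbf M^{-1}\mathbf K_\rho\preceq\mathbf K_\rho$. The diagonal of $\mathbf K_\rho$ is at most $\rho\le2\alpha$. Hence
$$|V_i-v^L|\le2\alpha v^L\le2\alpha e^{-\alpha L}=O(1/L).$$
Also $v^L=(1-2\alpha+2\alpha^2)^L=e^{-2\alpha L}+o(1)$ uniformly on this range.

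Suppose $\alpha\ge1/2$. Gaussian conditioning cannot increase the variance of $U'_i-U_i$, and it leaves $U_i$ with variance at most $\nu$. By Lemma 2(3) and $1-\rho\le2(1-\alpha)^2$,
$$V_i\le e^{-(1-\alpha)L}\big(8L(1-\alpha)^2+2\nu\big)=O(1/L).$$

**The mean.** By Lemma 4 with $s=0$, and since $\nu/\beta\to0$,
$$\mathbf M=\mathbf 1\mathbf 1^\top-\beta A_0,\qquad A_0\to\mathbf 1\mathbf 1^\top-I.$$
Let $u=\beta\mathbf M^{-1}y$. It solves $\big[(\beta^{-1}-1)\mathbf 1\mathbf 1^\top+I+o(1)\big]u=y$. Since $y\perp\mathbf 1$,
$$u\to y,\qquad\beta^{-1}\mathbf 1\mathbf 1^\top u=y+A_0u\to0. \tag{8}$$

To prove uniformity, take any sequence $\alpha_L$. Pass to a subsequence along which $(1-\alpha_L)L^{3/2}/(3\pi)\to s\in[0,\infty]$. It suffices to show that $\bar F\to q(s)y$, where $q(\infty)=0$.

*Case $s<\infty$.* Here $v^{L/2}\to1$ and $1-\rho=(s^2+o(1))\beta/L$. By Lemma 4,
$$\mathbf K_\rho=\mathbf 1\mathbf 1^\top-\beta A,\qquad A\to w_{s,\infty}(1)\mathbf 1\mathbf 1^\top-q(s)I .$$
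Hence $\mathbf K_\rho\mathbf M^{-1}y=y+(A_0-A)u\to q(s)y$.

*Case $s=\infty$.* By convexity and monotonicity in $c$, every entry of $\mathbf K_\rho$ is within $2(K_\rho(1)-K_\rho(0))$ of $K_\rho(1)$. This gap is nondecreasing in $\rho$. So by Lemma 4 it is at most $2\beta(q(s')+o(1))$ for every fixed $s'$, and hence it is $o(\beta)$. Thus
$$\mathbf K_\rho=K_\rho(1)\mathbf 1\mathbf 1^\top+o(\beta),$$
and (8) gives $\mathbf K_\rho\mathbf M^{-1}y=\mathbf K_\rho u/\beta\to0$.

Since $\|y\|^2=N$, this proves the formula for $\gamma_L$. The properties of $q$ are in Lemma 4.

**The split property.** The reweighting factor is at most $1$. So $\mathrm{KL}(\pi\|\mathcal N(0,I))$ is at most minus the logarithm of its prior mean. As $n\to\infty$, that quantity converges to
$$\tfrac12\log\det(I+\mathbf K_1/\nu)+\tfrac12y^\top\mathbf M^{-1}y,$$
which is $O(NL^2)$ by (8). Take $S=0$ in Definition 1, with two independent standard Gaussian vectors as the reference. ∎
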